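# A Short Complexity Proof for a Corrected Active Set Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Kimiaei's paper on the active set trust-region method BCASTR asserts that $\mathcal O(\varepsilon^{-2})$ iterations bring the reduced gradient below $\varepsilon$. We show that the theorem is false for the algorithm as printed: on a quadratic in three variables, every iteration is successful and the iterates converge to a nonstationary point. We then make two changes to the algorithm, a one-sided acceptance test and a projected gradient safeguard. For the corrected algorithm, we prove both asserted bounds with their original constants, the bound on successful iterations being rounded up to an integer. The objective need only be twice continuously differentiable and bounded below, with bounded Hessian. The proof uses Taylor's theorem and one componentwise estimate, and no property of the quadratic model. Finite identification of the strongly active variables follows whenever the iterates converge.

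**Keywords** Bound-constrained optimization · Trust-region method · Reduced gradient · Complexity analysis · Counterexample

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

The subject of this paper is the problem

$$
\min\ f(x)\quad\text{s.t.}\quad x\in\mathbf x:=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},\tag{1.1}
$$

where infinite bounds are allowed. We write $g(x)$ for the **gradient** of $f$, $\pi[\cdot]$ for the **projection** onto $\mathbf x$, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

### 1.1 Related Work

Kimiaei [9] proposed the method **BCASTR** for (1.1), with a complexity theorem [9, Theorem 5.5] and a convergence theorem [9, Theorem 5.6]. We know of no earlier correction or other proof of these statements. Our arguments draw on the following work.

- Curtis et al. [6] gave a concise analysis of unconstrained trust-region methods whose radius is a multiple of the gradient norm. It is the closest predecessor of the analysis in [9], and we count unsuccessful iterations as they do.
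- The acceptance test of BCASTR is due to Neumaier and Azmi [11]; see also [12]. Proposition 3.1 below applies their efficiency argument. The one-sided test that we substitute is Armijo's [1].
- It is well known that a short projected gradient step ends at an almost stationary point; see Nesterov [10] and Paquette and Vavasis [13, Lemma 2.1]. Hamaguchi et al. [8, Sect. 5] give a short proof of the resulting $\mathcal O(\varepsilon^{-2})$ bound for proximal gradient descent. Proposition 4.1 is a variant of this estimate in which small gradient components are discarded.
- Switching between steps in a face and projected gradient steps is a standard device; see Hager and Zhang [7], Birgin and Martínez [3], and Xie and Wright [14]. Jamming at nearly active bounds, which underlies our main counterexample, is also classical; see Bertsekas [2].
- Identifying active bounds through a small reduced gradient goes back to Calamai and Moré [5] and Burke and Moré [4]; see also [11].

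Everything that we need from these works is proved below.

### 1.2 Active Set Strategy

Call an index $i$ **blocked** at $x\in\mathbf x$ if

$$
x_i=\underline x_i\ \text{ and }\ g_i(x)\ge0,\qquad\text{or}\qquad x_i=\overline x_i\ \text{ and }\ g_i(x)\le 0.
$$

The **reduced gradient** has components $g_i^{\rm red}(x)=0$ for blocked $i$ and $g_i^{\rm red}(x)=g_i(x)$ otherwise. Put

$$
r(x):=\|g^{\rm red}(x)\|_\infty .
$$

Let $I_-(x):=\{i\mid \underline x_i<x_i<\overline x_i\}$ be the set of **free** indices, and let $I_+(x)\supseteq I_-(x)$ be the set of indices that are not blocked.

A point $x$ is **stationary** if $r(x)=0$. A stationary point is **nondegenerate** if $g_i(x)\ne0$ for all $i\notin I_-(x)$. A blocked variable with $g_i(x)\neq0$ is **strongly active**. An iteration that works on the set $I_+(x)$ while $I_+(x)\ne I_-(x)$ is a **freeing iteration**, and **unlimited zigzagging** means that there are infinitely many of these.

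### 1.3 Trust-Region Method

At the current point $x$, abbreviate $g:=g(x)$ and $r:=r(x)$. For a step $p$, define the linear decrease, the actual decrease, and the Goldstein quotient by

$$
\delta:=-g^Tp,\qquad D:=f(x)-f(x+p),\qquad \mu:=D/\delta .
$$

The parameters satisfy $0<\underline\lambda<\lambda^0<\overline\lambda$, $0<\sigma_1<1<\sigma_2$, $0<\beta<\frac14$, and $0<\rho\le1$.

**Algorithm 1 (BCASTR).** Start from $x^0\in\mathbf x$ with $\lambda:=\lambda^0$. For $\ell=0,1,\dots$, perform the following steps at $x:=x^\ell$.

1. Stop if $r\le\varepsilon$.
2. Set $I:=I_+(x)$ if $\ell=0$ or $\|g_{I_-(x)}\|_\infty^2<\rho r^2$. Otherwise, set $I:=I_-(x)$.
3. Set $\Delta:=\lambda r$ and compute a step $p$ in
$$
\mathcal T:=\{p\mid x+p\in\mathbf x,\ \|p\|_\infty\le\Delta,\ p_i=0\text{ for }i\notin I\}.
$$
4. Test whether
$$
\mu|\mu-1|\ge\beta.\tag{1.2}
$$
If not, set $\lambda:=\sigma_1\lambda$ and return to Step 3.
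5. Set $x^{\ell+1}:=x+p$ and $\lambda:=\min\{\overline\lambda,\max\{\underline\lambda,\sigma_2\lambda\}\}$.

Each pass through Steps 3 and 4 is an **iteration**, called **successful** if the test holds. We count from $\ell=0$ and always take the radius from [9, (4.3)]. Lines 5 and 19 of the printed pseudocode differ on these two points, but neither of our counterexamples depends on the difference.

The step analyzed in [9] is the **inexact solution** of [9, Corollary 2.2]. Given a positive definite model Hessian $B=B^\ell$, let $d_i:=(\pi[x-g]-x)_i$ for $i\in I$ and $d_i:=0$ otherwise. The step is

$$
p:=t\zeta d,\qquad \zeta:=\min\Big\{1,\frac{\Delta}{\|d\|_\infty}\Big\},\qquad t:=\min\Big\{1,\frac{-g^Td}{\zeta\, d^TBd}\Big\}.\tag{1.3}
$$

### 1.4 Overview of the Results

We do not prove [9, Theorem 5.5] for the printed algorithm, because that statement is false. For smooth objectives that are bounded below and have bounded Hessian, we obtain the following.

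- Both parts of the theorem, and also [9, Theorem 5.6], can fail (Sect. 2).
- For the unchanged algorithm, the first bound does hold for the successful iterations with $\|d\|_\infty>\varepsilon$. In the unconstrained case, these are all the successful iterations (Sect. 3).
- After one change to the step and one to the test (Sect. 4), both bounds hold for the reduced gradient on every box, with the original constants up to rounding. The convergence theorem holds as well (Sect. 5).

The counterexamples show that the step, the test, and the rounding each require a correction.

## 2 Complexity

Here we state the bounds asserted in [9] and show why they cannot hold without a change to the algorithm.

### 2.1 The Asserted Complexity

Our positive results use two assumptions on the problem.

**(A1)** The function $f$ is twice continuously differentiable and bounded below on $\mathbf x$.

**(A2)** There is an $L>0$ with $\|f''(x)\|\le L$ for all $x\in\mathbf x$.

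Since $\mathbf x$ is convex, Taylor's theorem gives, whenever $x,x+p\in\mathbf x$,

$$
|D-\delta|\le\tfrac L2\|p\|^2,\qquad \|g(x+p)-g\|\le L\|p\|.\tag{2.1}
$$

The further assumptions (A3)–(A5) of [9] say that the model matches $f$ and $g$ at $x$, that $1+\|B\|\le\overline\Gamma$ for a constant $\overline\Gamma$, and that

$$
\delta-\tfrac12p^TBp\ \ge\ \tfrac12\|d\|_\infty\min\{\|d\|_\infty/\overline\Gamma,\ \Delta\}.\tag{2.2}
$$

Assumption (A6) introduces the equivalence constant $\Gamma^{\rm une}$ between the trust-region norm and the Euclidean norm. For the maximum norm on $\mathbb R^n$, it is at least $\sqrt n$. Hence the constant $\Gamma^{\rm ubh}$ of [9, Proposition 5.1] satisfies $\Gamma^{\rm ubh}\ge(\Gamma^{\rm une})^2L\ge nL$. Put

$$
\mu^{\min}:=\frac{2\beta}{1+\sqrt{1-4\beta}}<2\beta<\frac12,\qquad
\lambda^{\min}:=\min\Big\{\underline\lambda,\ \frac{\sigma_1}{\overline\Gamma},\ \frac{\sigma_1(1-\beta)}{2\Gamma^{\rm ubh}}\Big\}.
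$$

The only property of $\lambda^{\min}$ that we use is

$$
0<\lambda^{\min}\le\min\Big\{\underline\lambda,\ \frac{\sigma_1}{2nL}\Big\}.\tag{2.3}
$$

With $f^\ell:=f(x^\ell)$ and $\widehat f:=\inf_\ell f^\ell$, define

$$
N(\varepsilon):=\frac{f^0-\widehat f}{\mu^{\min}\lambda^{\min}\varepsilon^2},\qquad
M:=\Big\lceil\log_{\sigma_1}\frac{\lambda^{\min}}{\overline\lambda}\Big\rceil .\tag{2.4}
$$

Under (A1)–(A6) and for $0<\varepsilon<1$, [9, Theorem 5.5] asserts that Algorithm 1 with the step (1.3) uses (i) at most $N(\varepsilon)$ successful iterations and (ii) at most $MN(\varepsilon)$ iterations in all.

### 2.2 Two Counterexamples

**Proposition 2.1** *Let*

$$
f(u,v,w):=u+v^2+w\big(u-\tfrac12\big),\qquad \mathbf x:=[0,1]\times[-1,1]\times[0,1],\qquad x^0:=\big(\tfrac12,\tfrac12,0\big).
$$

*Put $v_\ell:=\frac12(-\frac12)^\ell$, and let $B^\ell$ be $2/(1+v_\ell^2)$ times the identity. Run Algorithm 1 with the step (1.3), with $\lambda^0\ge1$, and with $0\le\varepsilon<1$. Then (A1)–(A6) hold, every iteration is successful, and*

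$$
x^\ell=(2v_\ell^2,v_\ell,0),\qquad r(x^\ell)=1\qquad\text{for all }\ell\ge0 .
$$

*The limit of the iterates is not stationary.*

*Proof* Suppose that $x=(2v^2,v,0)$ with $v=v_\ell$ and that $\lambda\ge1$, as is the case for $\ell=0$. Then

$$
g=\big(1,\ 2v,\ 2v^2-\tfrac12\big),\qquad I_-(x)=\{1,2\},\qquad r=g_1=1 .
$$

Step 2 selects $I=\{1,2\}$. For $\ell=0$, the reason is that $g_3=0$ blocks the third index. For $\ell>0$, the reason is that $\|g_{I_-(x)}\|_\infty=r$. Therefore

$$
d=(-2v^2,-2v,0),\qquad \|d\|_\infty=2|v|\le1\le\Delta,\qquad -g^Td=6v^2,\qquad d^TBd=8v^2 .
$$

It follows that $p=\frac34d$ and $x+p=(v^2/2,-v/2,0)$, which is the claimed next point. Moreover, $D=\frac94v^2$ and $\delta=\frac92v^2$, so $\mu=\frac12$ and (1.2) holds. Step 5 does not decrease $\lambda$, and the induction is complete.

The left side of (2.2) equals $\frac94v^2$, and its right side is at most $2v^2$. The other assumptions are immediate. Finally, $x^\ell\to0$ and $g^{\rm red}(0)=(0,0,-\frac12)$. $\square$

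This refutes (i), (ii), and the assertion $\inf_\ell r(x^\ell)=0$ of [9, Theorem 5.6]. The experiments in [9] use $\lambda^0=1$. The exact Hessian also gives $d^TBd=8v^2$, and hence the same iterates. The example concerns the algorithm analyzed in [9], and not the enhanced implementation of [9, Sect. 6].

The next example shows that better steps alone cannot restore (ii).

**Proposition 2.2** *Let $f(x):=x$ on $[0,\infty)$, $x^0>0$, and $0<\varepsilon<1$. However the steps in $\mathcal T$ are chosen, Algorithm 1 does not terminate.*

*Proof* We have $r(x^0)=1$, and every nonzero step has $\mu=1$. Thus (1.2) never holds. $\square$

For this problem and small $x^0$, we have $N(\varepsilon)<1$, although any method needs a step to reach $r\le\varepsilon$. So $N(\varepsilon)$ has to be rounded up.

The same problem locates an error in [9]. Proposition 2.4(iii) there states that $\|g^{\rm red}(x)\|\le\|\pi[x-g]-x\|$. For $0<x<1$, the left side is $1$ and the right side is $x$.

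## 3 What the Original Test Enforces

The following part of assertion (i) holds for the unchanged algorithm. Its proof needs no lower bound on the radius.

**Proposition 3.1** *Assume (A1) and (A2), and let $\varepsilon>0$. In Algorithm 1 with the step (1.3), the number of successful iterations with $\|d\|_\infty>\varepsilon$ is at most*

$$
\frac{L(f^0-\widehat f)}{2\beta\varepsilon^2}\le\frac{N(\varepsilon)}{2n}.
$$

*In particular, assertion (i) holds if $\mathbf x=\mathbb R^n$.*

*Proof* We have $-g_id_i\ge d_i^2$ for all $i$, and $p$ is a positive multiple of $d$. Hence $\delta/\|p\|\ge\|d\|$. In a successful iteration, $\mu>0$, and (1.2) and (2.1) give $\beta\le\mu L\|p\|^2/(2\delta)$. Thus

$$
D=\mu\delta\ge\frac{2\beta}{L}\frac{\delta^2}{\|p\|^2}\ge\frac{2\beta}L\|d\|^2 .
$$

Summation gives the bound, and $\mu^{\min}\lambda^{\min}\le\beta/(nL)$ gives the comparison with $N(\varepsilon)$. If $\mathbf x=\mathbb R^n$, then $d=-g$. $\square$

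## 4 The Corrected Trust-Region Algorithm

We now let variables reach nearby bounds, and we stop rejecting steps along which $f$ is almost linear. Put $\nu:=\min\{n,2\}$ and $\alpha:=2\nu\lambda$, so that $\alpha=4\lambda$ unless $n=1$. The **safeguard step** is

$$
q:=\pi[x-\alpha\widetilde g]-x,\qquad
\widetilde g_i:=\begin{cases}g_i&\text{if }|g_i|>\varepsilon/2,\\0&\text{otherwise.}\end{cases}\tag{4.1}
$$

Discarding the small components keeps the bound on successful iterations independent of $\overline\lambda$.

**Algorithm 2 (corrected BCASTR).** Run Algorithm 1 with the following two changes.

- **Step 3.** Compute any $p\in\mathcal T$, for instance (1.3) or an exact minimizer of the model. **Retain** it if $-g^Tp\ge\lambda r^2$. Otherwise, replace it by $q$.
- **Step 4.** Replace the test (1.2) by
$$
D\ge\mu^{\min}\delta.\tag{4.2}
$$

An iteration still needs one function value, and a successful iteration one new gradient. The constant $L$ is not used. Since $\mu^{\min}$ is the smaller root of $\mu(1-\mu)=\beta$, every descent step that passes (1.2) also passes (4.2).

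The safeguard step works on $I_+(x)$, so neither kind of step moves a blocked variable. It may leave $\mathcal T$, but it is feasible and satisfies $\|q\|_\infty\le4\Delta$.

**Proposition 4.1** *Assume (A1) and (A2), and let $r>\varepsilon\ge0$. Then $q\ne0$, and with $\delta=-g^Tq$,*

$$
\|q\|^2\le\alpha\delta,\qquad \varepsilon\|q\|\le\nu\delta,\tag{4.3}
$$

$$
r(x+q)\le\max\{\varepsilon/2,\ \|q\|/\alpha\}+L\|q\|.\tag{4.4}
$$

*Proof* An index with $|g_i^{\rm red}|=r$ is neither blocked nor discarded, so $q\neq0$.

Each $q_i$ equals $-\alpha\widetilde g_i$, possibly shortened at a bound. Hence $\delta=\sum_i|g_i||q_i|$. If $q_i\ne0$, then $|g_i|\ge|q_i|/\alpha$ and $|g_i|\ge\varepsilon/\nu$; for $n=1$, the latter holds because $|g_1|=r$. Together with $\sum_i|q_i|\ge\|q\|$, this proves (4.3).

Put $y:=x+q$. By (2.1), $|g_i(y)-g_i|\le L\|q\|$ for each $i$.

*Case 1* $q_i=-\alpha\widetilde g_i$. Then $|g_i|\le\max\{\varepsilon/2,|q_i|/\alpha\}$, so $|g_i(y)|$ is at most the right side of (4.4).

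*Case 2* $q_i\ne-\alpha\widetilde g_i$. Then $y_i$ lies on the bound toward which $-g_i$ points. Either $i$ is blocked at $y$, or $g_i(y)$ and $g_i$ have opposite signs. In both situations, $|g_i^{\rm red}(y)|\le|g_i(y)-g_i|\le L\|q\|$. $\square$

## 5 Complexity Analysis and Limit Behavior

The main result rests on two observations: an iteration with small $\lambda$ is successful, and a successful iteration with small $\delta$ is the last one.

**Theorem 5.1** *Assume (A1) and (A2), and let $\varepsilon>0$. Define $N(\varepsilon)$ and $M$ by (2.4), with $\lambda^{\min}$ the constant of [9] or any other number satisfying (2.3). Then Algorithm 2 stops at a point with $\|g^{\rm red}\|_\infty\le\varepsilon$ after at most*

*(i) $\lceil N(\varepsilon)\rceil=\mathcal O(\varepsilon^{-2})$ successful iterations, and*

*(ii) $M\lceil N(\varepsilon)\rceil=\mathcal O(\varepsilon^{-2})$ iterations in all.*

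*Proof* Every tested step satisfies $0<\|p\|^2\le2n\lambda\delta$. For a safeguard step, this follows from Proposition 4.1. A retained step has $\delta\ge\lambda r^2>0$ and $\|p\|^2\le n\lambda^2r^2\le n\lambda\delta$. By (2.1),

$$
D\ge(1-nL\lambda)\,\delta .
$$

Since $\mu^{\min}<\frac12$, an iteration can fail only if $\lambda>1/(2nL)$. At each point $x^\ell$, the factor $\lambda$ starts in $[\underline\lambda,\overline\lambda]$. After $k\ge1$ failures at that point, (2.3) therefore gives

$$
\lambda^{\min}<\lambda\le\sigma_1^k\overline\lambda ,
$$

and so $k<M$. As $M\ge1$, at most $M$ iterations take place at each point, including the successful one. Also $\lambda\ge\lambda^{\min}$ throughout. It remains to prove (i).

Consider a successful step with $\delta\le\lambda^{\min}\varepsilon^2$. Since $\delta<\lambda r^2$, it is a safeguard step, and (4.3) gives $\|q\|\le\nu\lambda^{\min}\varepsilon$. Hence $\|q\|/\alpha\le\varepsilon/2$ and, by (2.3), $L\|q\|\le\varepsilon/2$. Now (4.4) gives $r(x+q)\le\varepsilon$, and the algorithm stops.

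By (4.2), every successful iteration thus decreases $f$, and every one that is not the last decreases it by more than $\mu^{\min}\lambda^{\min}\varepsilon^2$. If $s\ge1$ successful iterations have been performed, then

$$
(s-1)\,\mu^{\min}\lambda^{\min}\varepsilon^2<f^0-\widehat f ,
$$

that is, $s\le\lceil N(\varepsilon)\rceil$. $\square$

The same estimates give the conclusions of [9, Theorem 5.6] for the corrected algorithm, without positive definiteness of the model Hessians.

**Theorem 5.2** *Assume (A1) and (A2), and suppose that Algorithm 2 with $\varepsilon=0$ does not stop. Then $f^\ell\downarrow\widehat f>-\infty$ and*

$$
\min\{r(x^\ell),r(x^{\ell+1})\}\to0.\tag{5.1}
$$

*If $x^\ell\to\widehat x$, then $\widehat x$ is stationary, and each variable that is strongly active at $\widehat x$ is fixed at its bound for all large $\ell$. If $\widehat x$ is also nondegenerate, then $I_+(x^\ell)=I_-(x^\ell)=I_-(\widehat x)$ for all large $\ell$, which excludes unlimited zigzagging.*

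*Proof* The first paragraph of the preceding proof does not use $\varepsilon>0$. So there are infinitely many successful iterations, and $\lambda^{\min}\le\lambda\le\overline\lambda$ throughout. By (A1) and (4.2), $f^\ell$ decreases to a finite limit, and the linear decreases $\delta_\ell$ of the successful steps tend to zero.

A retained step has $r(x^\ell)^2\le\delta_\ell/\lambda^{\min}$. For a safeguard step, Proposition 4.1 gives

$$
r(x^{\ell+1})\le(\alpha^{-1}+L)\sqrt{\alpha\delta_\ell},\qquad 2\lambda^{\min}\le\alpha\le4\overline\lambda .
$$

This proves (5.1).

Let $x^\ell\to\widehat x$ and $A:=\{i\mid g_i(\widehat x)\ne0\}$. Choose $\gamma>0$ and $\ell_0$ such that, for all $i\in A$ and $\ell\ge\ell_0$, the component $g_i(x^\ell)$ has the sign of $g_i(\widehat x)$ and modulus greater than $\gamma$. By (5.1), there is an $\ell_1\ge\ell_0$ with $r(x^{\ell_1})\le\gamma$. Every $i\in A$ is then blocked at $x^{\ell_1}$.

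No step moves a blocked variable, and the sign of $g_i$ persists. So each $i\in A$ remains blocked at the same bound at all later iterates and at $\widehat x$. This proves stationarity and the claim about strongly active variables.

If $\widehat x$ is nondegenerate, then every $i\notin A$ is free at $\widehat x$, and hence at $x^\ell$ for large $\ell$. The three index sets in the statement then equal the complement of $A$. $\square$

## 6 Conclusion

The complexity theorem of [9] fails as printed because the step can approach a bound without reaching it, and because the test rejects steps along which the objective is nearly linear. With these two defects corrected, and under (A1) and (A2),

- both asserted bounds hold once $N(\varepsilon)$ is rounded up;
- convergent iterates identify the strongly active variables in finitely many steps.

The argument in [9] passes through nine auxiliary statements, which concern the model decrease, the model error, the comparison of critical measures, and the radius. The proof of Theorem 5.1 needs only (2.1) and Proposition 4.1. The saving comes from checking the linear decrease of a step directly, so that the model never enters the analysis. We make no claim about the practical performance of Algorithm 2.
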